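# The Wiring Cost of Simplex Memory Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simplex memory neural network (SMNN) on $n$ neurons sends every state within Hamming distance $t$ of a pattern of weight $d$ to that pattern, and every other state to silence. Ma's SMNN, defined for $d\ge 2t+3$, has order $nd$ synapses. We study how much of this wiring is necessary in that range. For fixed $t\ge4$ and arbitrary Boolean neurons, the least possible maximum fan-in has order exactly $n^{1-1/(t-2)}$. The lower bound applies to threshold neurons with any weights. We then consider Hebbian networks, obtained from Ma's by deleting synapses and choosing a common positive threshold. For these, $O(nd^{1-1/(t+1)})$ synapses always suffice, $\Omega(d^{2-1/(t-2)})$ are necessary for fixed $t\ge4$, and $n(t+1)/5$ are necessary for every $t$ once $d$ is large. So when $t$ is proportional to $d$, Ma's network is optimal among Hebbian networks up to a constant factor.

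## 1. INTRODUCTION

A memory has to recognize a damaged copy of what it has learned, and it has to stay silent on anything else. Ma (1997) made both demands exact in the simplex memory neural network. The basin of the stored pattern is precisely a Hamming ball of radius $t$, and all other states lead to the quiescent state. His network can be learned by a Hebbian rule, but each active neuron of the pattern is connected to every other neuron.

Error correction alone does not need so many connections, since sparse expander networks correct a constant fraction of errors (Chaudhuri & Fiete, 2019). Exact basins have mainly been studied for the majority problem. Land and Belew (1995) showed that no two-state cellular automaton of fixed radius solves it on all rings. Mustafa and Pekeč (2004) and Balbi et al. (2026) studied graphs on which the local majority rule does solve it. For depth-two majority circuits, Hrubeš et al. (2019) proved a linear lower bound on fan-in, answering Kulikov and Podolskii (2017). That bound counts the fan-in of the output gate, so it does not restrict a layer of $n$ neurons. We know of no published lower bound on the wiring of a SMNN.

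This article gives such bounds, together with sparse constructions. For arbitrary Boolean neurons and fixed $t\ge4$, Theorems 1 and 2 show that the least maximum fan-in is $\Theta(n^{1-1/(t-2)})$. If $t\to\infty$ and $t=n^{o(1)}$, it is $n^{1-o(1)}$. For Hebbian networks with a common threshold, and patterns whose weight is proportional to $n$, Theorems 3–6 give the following numbers of synapses.

| Capacity | Necessary | Sufficient |
|---|---|---|
| fixed $t\ge4$ | $\Omega(n^{2-1/(t-2)})$ | $O(n^{2-1/(t+1)})$ |
| $t\to\infty$, $t=n^{o(1)}$ | $n^{2-o(1)}$ | $O(n^{2-1/(t+1)})$ |
| $t$ proportional to $n$ | $\Omega(n^2)$ | $O(n^2)$ |
| each of $0,\dots,t$, selected by the threshold | $\Omega(n^{2-1/(t+1)})$ | $O(n^{2-1/(t+1)})$ |

None of the lower bounds assumes symmetric weights or limits the convergence time.

Two ideas are borrowed. The reduction of a count to a nonnegative combination of binomial coefficients by Ramsey's theorem comes from work on closure properties of #P (see Ikenmeyer & Pak, 2022, and the earlier work cited there). The descent modulo a prime in Lemma 2 is a form of the lemma of Hegedűs (2010), which Hrubeš et al. applied to threshold circuits.

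## 2. THE MATHEMATICAL MODEL

Let $V$ be a set of $n$ neurons with states in $\{0,1\}$, updated synchronously. The next state of neuron $v$ is a Boolean function of the states in its input set $N_v$, and $|N_v|$ is its *fan-in*. A *threshold neuron* takes state 1 exactly when $\sum_j w_{vj}x_j\ge\theta_v$. A *synapse* is an ordered pair $(v,j)$ with $w_{vj}\ne0$.

Fix a pattern $U$, let $Z$ be the set of its active neurons, and put $d=|Z|$. Let $O$ be the all-zero state. Throughout we assume $d\ge2t+3$, which is the range of Ma's theorem.

**DEFINITION 1.** A network is a *SMNN of $U$ with capacity $t$* if $U$ and $O$ are stable, every state within Hamming distance $t$ of $U$ evolves to $U$, and every other state evolves to $O$.

We describe a state by its *error set* $X$, the set of neurons at which it differs from $U$. Thus $U$ has error set $\emptyset$ and $O$ has error set $Z$. Write $\Phi(X)$ for the error set one step later. A state and its successor have the same limit, so every SMNN satisfies

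$$|\Phi(X)|\le t\iff|X|\le t. \tag{1}$$

If $t\ge1$, a single error must eventually disappear. Hence there is a neuron $i_0$ with

$$|\Phi(\{i_0\})|\ne1. \tag{2}$$

**DEFINITION 2.** A network of threshold neurons is *Hebbian* if all thresholds equal one number $\theta>0$ and the weights satisfy:

- $w_{vj}\in\{0,1\}$ for distinct $v,j\in Z$;
- $w_{vj}\in\{0,-1\}$ when exactly one of $v,j$ lies in $Z$;
- $w_{vj}=0$ otherwise.

Its weight matrix is *tunable up to $t$* if, for each $\tau=0,\dots,t$, some common positive threshold makes it a SMNN of $U$ with capacity $\tau$.

These are the weights that Ma's learning rule produces on whichever synapses are present. His network has all of them, and it has capacity $\tau$ when $\theta=d-\tau-1$.

In a Hebbian network we may take $\theta$ to be an integer. Neurons outside $Z$ are silent after one step. A neuron $v\in Z$ receives total input $|N_v\cap Z|-|N_v\cap X|$. Therefore

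$$\Phi(X)=\{v\in Z:|N_v\cap X|\ge\rho_v\},\qquad \rho_v=|N_v\cap Z|-\theta+1. \tag{3}$$

## 3. THE FAN-IN OF A SMNN

In this section the neurons compute arbitrary Boolean functions. Call a neuron *sensitive* if it belongs to $\Phi(X)$ for some $X$ with $|X|\le t+1$. Let $k$ be the largest fan-in of a sensitive neuron. We first show that, when $k$ is small, the effects of suitably chosen errors add up without cancellation.

**LEMMA 1.** *Consider a SMNN with capacity $t$. Let $1\le r<t\le M\le n/2$, and suppose that*

$$n\left(\frac{2Mk}{n}\right)^{r+1}+t(M+1)^r\,\frac{2Mk}{n}<1. \tag{4}$$

*Then there are a set $A$ of $M$ neurons and integers $a_S\in\{0,\dots,t\}$, for $S\subseteq A$ with $|S|\le r$, such that $a_\emptyset\ne1$ and the sums $Q(T)=\sum_{S\subseteq T,\,|S|\le r}a_S$, for $T\subseteq A$, satisfy*

$$Q(T)\le t\ \text{ if }|T|\le t-1,\qquad Q(T)>t\ \text{ if }|T|=t. \tag{5}$$

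*Proof.* Draw a uniformly random sequence of $M$ distinct neurons other than $i_0$, and let $A$ be the set drawn. We require two properties:

(i) Every sensitive neuron $v$ has $|N_v\cap A|\le r$.

(ii) If $S\subseteq A$, $|S|\le r$ and $v\in\Phi(S\cup\{i_0\})$, then $N_v\cap A\subseteq S$.

A union bound over neurons and over sets of $r+1$ positions shows that (i) fails with probability at most the first term of eqn (4).

For (ii), fix at most $r$ positions and condition on the set $S$ drawn there. By eqn (1), $\Phi(S\cup\{i_0\})$ has at most $t$ members, and together they have at most $tk$ inputs. Each remaining position is uniform on at least $n/2$ neurons, so it hits one of these inputs with probability at most $2tk/n$. There are at most $(M+1)^r$ choices of positions. Thus (ii) fails with probability at most the second term of eqn (4), and some $A$ has both properties.

Define

$$a_S=|\{v\in\Phi(S\cup\{i_0\}):N_v\cap A=S\}|.$$

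By eqn (1), $a_S\le t$. Let $T\subseteq A$ with $|T|\le t$. If $v\in\Phi(T\cup\{i_0\})$, then $v$ is sensitive, so $S=N_v\cap T$ has at most $r$ elements. Neuron $v$ sees the same inputs at $S\cup\{i_0\}$ as at $T\cup\{i_0\}$. Hence $v\in\Phi(S\cup\{i_0\})$, and (ii) gives $N_v\cap A=S$.

Conversely, a neuron counted by $a_S$ with $S\subseteq T$ sees the same inputs in these two states, so it belongs to $\Phi(T\cup\{i_0\})$. No neuron is counted twice. Consequently

$$Q(T)=|\Phi(T\cup\{i_0\})|,$$

and the lemma follows from eqns (1) and (2). ∎

**THEOREM 1.** *Every SMNN with capacity $t$ satisfies the following bounds.*

*(a) For each fixed $t\ge4$ there is $c_t>0$ such that $k\ge c_t\,n^{1-1/(t-2)}$ for all large $n$.*

*(b) For each integer $r\ge2$ there is $\gamma>0$ such that $k\ge n^{1-1/r}$ whenever $n$ is large and $8r<t\le n^\gamma$. In particular, $k\ge n^{1-o(1)}$ if $t\to\infty$ and $t=n^{o(1)}$.*

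*Proof.* Suppose that the bound fails. In each case we apply Lemma 1, and call $S$ an *edge* if $|S|\ge2$ and $a_S\ge1$. We first find a set $B\subseteq A$ of size $2t$ that contains no edge.

(a) *The case of fixed $t$.* Take $r=t-3$. By Ramsey's theorem we can choose $M=M(t)$ so that, for any coefficients in $\{0,\dots,t\}$, there is a set $B$ of size $2t$ on which $a_S$ depends only on $|S|$. The first term of eqn (4) is at most $(2Mc_t)^{t-2}$ and the second tends to zero. So the lemma applies if $c_t$ is small.

If $B$ contained an edge of size $j$, then $2\le j\le t-3$, and so $t\ge5$. Every $(t-1)$-subset $T$ of $B$ would then have

$$Q(T)\ge\binom{t-1}{j}\ge\binom{t-1}{2}>t,$$

contrary to eqn (5).

(b) *The case of growing $t$.* Take $M=t^C$, where $C$ is a large integer depending on $r$. If $\gamma$ is small enough, both terms of eqn (4) tend to zero.

We use a theorem of Erdős (1964): for fixed $j\ge2$ and large $m$, a $j$-uniform hypergraph with $m$ vertices and at least $m^{j-4^{1-j}}$ edges contains a complete $j$-partite hypergraph with four vertices in each class.

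Suppose every $2t$-subset of $A$ contains an edge. Let $A'\subseteq A$ have $m\ge M-t$ elements. A random $2t$-subset of $A'$ contains a given $j$-set with probability at most $(2t/m)^j$. Hence, for some $2\le j\le r$, the set $A'$ contains at least $m^j/(r(2t)^r)$ edges of size $j$. For large $C$, Erdős's theorem gives $4j$ vertices of $A'$ that span at least $4^j\ge8j$ edges.

Remove such vertex sets one after another, stopping as soon as their union $T$ has at least $t-4r$ elements. Then $|T|\le t-1$ and $Q(T)\ge2|T|\ge2t-8r>t$. This contradicts eqn (5), so $B$ exists.

In both cases, order the elements $i\in B$ by the value of $a_{\{i\}}$, and let $\alpha$ be the $t$-th smallest value. Applying eqn (5) to the last $t-1$ elements and to the first $t$ elements gives

$$a_\emptyset+(t-1)\alpha\le t<a_\emptyset+t\alpha.$$

Thus $\alpha\ge1$. Since $2(t-1)>t$, we have $\alpha=1$. The two inequalities now force $a_\emptyset=1$, which contradicts Lemma 1. ∎

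The proof of (a) stops at edges of size $t-2$, because $\binom{t-1}{t-2}\le t<\binom{t}{t-2}$. We now turn these inequalities into a network.

Fix $t\ge4$ and let $n$ be large. Put $r=t-2$ and $q=\lfloor(n/(4t+12))^{1/r}\rfloor$. Choose a *core* $C=\{c_1,\dots,c_{2t+3}\}\subseteq Z$. Partition $V$ into parts $V_1,\dots,V_q$ of size at most $\lceil n/q\rceil$, with $C\subseteq V_1$. Outside $C$ choose a set $L$ of *counters* $\ell_{p,j}$, for $1\le p\le q$ and $1\le j\le t+1$. Let $R=V\setminus(C\cup L)$.

For each set $\sigma$ of $r$ parts, let $V_\sigma$ be their union, and choose $t+3$ *alarms* in $R\setminus V_\sigma$. All alarms can be distinct, since at most $n/4$ are needed and $|R\setminus V_\sigma|=n-o(n)$.

When $X$ meets $C$, let $X'$ be $X$ with its first core element removed. The alarms of $\sigma$ have the following conditions:

- for the first, $X'$ meets every part in $\sigma$;
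- for the second, $X'$ meets every part in $\sigma$ and $|X'\cap V_\sigma|\ge t-1$;
- for the other $t+1$, $|X'\cap V_\sigma|\ge t$.

Each neuron $v$ computes $h=|X\cap(C\setminus\{v\})|$ and is updated by these rules.

**(R1)** If $h\ge t+1$, it takes state 0.

**(R2)** If $1\le h\le t$, it errs exactly when it is an alarm whose condition holds.

**(R3)** If $h=0$, the counter $\ell_{p,j}$ errs exactly when $|X\cap R\cap V_p|\ge j$, the core neuron $c_j$ errs exactly when $|X\cap L|\ge j$, and neurons of $R$ do not err.

**THEOREM 2.** *For fixed $t\ge4$, large $n$ and any pattern with $d\ge2t+3$, the Boolean network given by (R1)–(R3) is a SMNN with capacity $t$. No neuron reads its own state, and every fan-in is $O(n^{1-1/(t-2)})$.*

*Proof.* By construction no neuron reads itself. Each fan-in is at most $|C|+|L|+r\lceil n/q\rceil$, which is $O(n^{1-1/r})$ because $r\ge2$.

We first count the alarm conditions that hold. If $|X'|\le t-1$, their number is $t-1$ when $X'$ meets $t-1$ parts, at most 2 when it meets $t-2$ parts, and zero otherwise.

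If $|X'|=t$, their number is at least $\binom t2$ when $X'$ meets $t$ parts, at least $(t-1)+(t-2)$ when it meets $t-1$ parts, and at least $t+1$ otherwise. The conditions are monotone in $X'$. So at most $t-1$ hold when $|X|\le t$, and at least $t+1$ hold when $|X|>t$.

Now put $H=|X\cap C|$.

(1) *The case of $H\ge t+1$.* If $H\ge t+2$, every neuron applies (R1), and the next state is $O$. In particular $O$ is stable. If $H=t+1$, the other $t+2$ core neurons err next, and $O$ follows one step later.

(2) *The case of $1\le H\le t$.* The set $\Phi(X)$ consists of the alarms whose conditions hold and at most one core neuron. That neuron can occur only if $H=1$ and $X$ meets $L$. Hence eqn (1) holds. Since $\Phi(X)$ misses $L$, either $\Phi(X)\subseteq R$ or $\Phi^2(X)\subseteq R$.

(3) *The case of $H=0$.* Here $\Phi(X)\subseteq L\cup C$, and

$$|\Phi(X)|=\sum_p\min\{t+1,|X\cap R\cap V_p|\}+\min\{2t+3,|X\cap L|\}.$$

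So eqn (1) holds again. Subsets of $R$ are sent into $L$, and subsets of $L$ are sent into $C$.

It follows that every trajectory reaches case (1) or a subset of $C$, without entering or leaving the ball of radius $t$. A subset of $C$ with more than $t$ elements falls under case (1). A subset of $C$ with at most $t$ elements lies in one part and misses $L$, so its image is empty. This includes the empty set, and the proof is complete. ∎

## 4. THE SYNAPSES OF A HEBBIAN SMNN

Theorem 1 gives one neuron with many inputs. With a common threshold, every neuron of $Z$ must have almost as many.

**THEOREM 3.** *For fixed $t\ge4$, a Hebbian SMNN with capacity $t$ has $\Omega(d^{2-1/(t-2)})$ synapses. If $t\to\infty$ and $t=d^{o(1)}$, it has at least $d^{2-o(1)}$ synapses.*

*Proof.* The subnetwork on $Z$ is a SMNN of the all-one pattern on $d$ neurons. By eqn (3), its sensitive neurons have at most $\theta+t$ inputs, so $\theta\ge k-t$, where $k$ refers to this subnetwork. Since $U$ is stable, each of its neurons has at least $\theta$ inputs. There are therefore at least $d(k-t)$ synapses, and Theorem 1 applies. ∎

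For large capacities we need a covering lemma. Its proof uses the following case of a theorem of Matomäki, Maynard and Shao (2017): every large odd integer $m$ is a sum of three primes, each within $m^{0.6}$ of $m/3$.

It follows that every large integer $s$ is a sum of primes that are all at least $s/5$. For even $s$, first subtract a prime in $[s/5,s/4]$, which exists by the prime number theorem.

**LEMMA 2.** *There is an absolute constant $s_0$ with the following property. Let $s\ge s_0$, $1\le b\le s-1$ and $|Y|=s+t$. If $S_1,\dots,S_D\subseteq Y$, and every $s$-subset of $Y$ meets some $S_j$ in exactly $b$ elements, then $D\ge\min\{t+1,s/5\}$.*

*Proof.* Suppose $D\le t$ and $D<s/5$. Replacing every $S_j$ by its complement and $b$ by $s-b$ if necessary, assume $b\le s/2$.

Delete points until $|Y|=s+D$. Then discard every $S_j$ with more than $b+D$ points, since it cannot meet an $s$-subset in exactly $b$ points. For $A\subseteq Y$, form the product over the remaining sets

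$$f(A)=\prod_j\bigl(|S_j\cap A|-b\bigr).$$

This is an integer polynomial of degree at most $D$ in the indicator vector of $A$. It vanishes on all $s$-sets, and each factor always lies in $[-b,D]$.

We claim the following. *If $p>\max\{b,D\}$ is prime, $p\le m\le s$, and $f$ vanishes on all $m$-sets, then $f$ vanishes on all $(m-p)$-sets.*

Given $|A|=m-p$, choose $B\subseteq Y\setminus A$ of size $p+D$. Write $f(A\cup T)$ as a multilinear polynomial in the indicator vector of $T\subseteq B$. Its constant term is $f(A)$. Sum it over all $p$-subsets $T$ of $B$. The sum is zero, and a monomial of degree $j$ is counted $\binom{p+D-j}{D}$ times.

Modulo $p$, this binomial coefficient is 1 for $j=0$ and 0 for $1\le j\le D$. So $p$ divides $f(A)$. (We recall this summation proof of Hegedűs's lemma as being due to Alon.) Every factor of $f(A)$ has absolute value less than $p$, so one of them is zero. This proves the claim.

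(1) *The case of $b\ge s/5$.* Apply the claim with $m=s$ and a prime in $(4s/5,s]$. Then $f$ vanishes on sets with fewer than $b$ elements, although all its factors are negative there.

(2) *The case of $b<s/5$.* Write $s$ as a sum of primes that are at least $s/5$, and apply the claim to each in turn. Then $f(\emptyset)=0$, although every factor equals $-b$.

Both cases are impossible. ∎

**THEOREM 4.** *If $d$ exceeds an absolute constant, every neuron of a Hebbian SMNN with capacity $t$ has at least $\min\{t+1,d/10\}$ outgoing synapses. In particular, the network has at least $n(t+1)/5$ synapses.*

*Proof.* In this proof we describe states by their active sets. We first show that

$$2\le\theta\le d-t-1. \tag{6}$$

Every neuron of $Z$ has an input in $Z$, so $Z$ contains a directed cycle. If $\theta=1$, activity started at one neuron of this cycle never dies out. But that initial state has $d-1>t$ errors.

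If $\theta\ge d-t$, start from $d-t$ active neurons of $Z$. Each of them receives at most $d-t-1$ and turns off. So $t$ errors become at least $d-t>t$ errors, contrary to eqn (1). This proves eqn (6).

Now fix a neuron $i$.

(1) *The case of $i\in Z$.* Put $Y=Z\setminus\{i\}$, $s=d-t-1$ and $b=\theta-1$. For any $s$-set $A\subseteq Y$, the state $A$ has $t+1$ errors and $A\cup\{i\}$ has $t$. By eqn (1), some $v\in Z$ fires after the second state and not after the first. Hence $i\in N_v$ and $|N_v\cap A|=b$.

(2) *The case of $i\notin Z$.* Put $Y=Z$, $s=d-t$ and $b=\theta$. For any $s$-set $A\subseteq Y$, the state $A$ has $t$ errors and $A\cup\{i\}$ has $t+1$. Some $v\in Z$ fires after the first state and not after the second. Again $i\in N_v$ and $|N_v\cap A|=b$.

In both cases $|Y|=s+t$, $s>d/2$ and $1\le b\le s-1$. Lemma 2, applied to the sets $N_v\cap Y$ with $i\in N_v$, gives the first assertion. The second follows from $t+1<d/2$. ∎

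We next construct a sparse Hebbian SMNN. Put $\lambda=d^{1/(t+1)}$. If $\lambda<10^4$, we keep Ma's network. Otherwise put

$$m=d/\lambda,\qquad g=2t+3,\qquad q=\lfloor(t+1)\lambda/20\rfloor.$$

Since $m=\lambda^t\ge t+1$, we have $g\le3m$. Also $(t+1)/q\le40/\lambda$.

Choose $h=\lfloor4d/(5g)\rfloor$ disjoint groups $G_1,\dots,G_h\subseteq Z$, each of size $g$. Let $Z_1$ be their union and let $Z_2=Z\setminus Z_1$. Then $|Z_1|\ge3d/4$ and $d/5\le|Z_2|\le d/4$.

Partition $V$ into $q$ parts, each with at most $\lceil n/q\rceil$ neurons, of which at most $\lceil d/q\rceil$ lie in $Z$. A *label* is a set of $t+1$ parts. The number of labels is

$$\binom q{t+1}\le(e\lambda/20)^{t+1}\le\frac d{7^{t+1}}\le\frac{3d}{4g}\le h.$$

Assign labels to the groups as evenly as possible, so that every label is used. Form an undirected graph by joining each neuron of $G_j$ to all other neurons in $G_{j-1}\cup G_j\cup G_{j+1}$ and in the parts of its label. Here $G_0$ and $G_{h+1}$ are empty.

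The parts of one label contain at most $41n/\lambda$ neurons, of which at most $41m$ lie in $Z$. A given part occurs in the labels of at most $2hg(t+1)/q\le80m$ neurons. The groups contribute at most $9m$ further neighbors. So every neuron has at most $\Delta=\lceil130m\rceil$ neighbors in $Z$.

Put $D=2\Delta$, so that $D<d/10$. Call a neuron of $Z$ *deficient* if it has fewer than $D$ neighbors in $Z$. We remove all deficiencies by adding edges between $Z_1$ and $Z_2$.

First, while some neuron of $Z_2$ is deficient, join it to a deficient non-neighbor in $Z_1$. The total deficiency of $Z_1$ starts at no less than $3\Delta d/4$, and this stage adds at most $\Delta d/2$ edges. So at least $d/8>D$ neurons of $Z_1$ remain deficient throughout, and a choice always exists.

Second, while some neuron of $Z_1$ is deficient, join it to a non-neighbor in $Z_2$ of degree less than $10D$. All edges at $Z_2$ come from $Z_1$, so at most $d/10$ neurons of $Z_2$ have degree $10D$ or more. Fewer than $d/10$ are already neighbors. Again a choice exists.

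Finally, give each edge weight $+1$ in both directions if both ends lie in $Z$, and weight $-1$ otherwise.

**THEOREM 5.** *For every $t\ge0$ and every pattern with $d\ge2t+3$, this symmetric Hebbian matrix is tunable up to $t$. It has maximum fan-in $O(nd^{-1/(t+1)})$ and $O(nd^{1-1/(t+1)})$ synapses, with absolute constants.*

*Proof.* For $\lambda<10^4$ this follows from Ma's theorem. Otherwise every degree is $O(n/\lambda)$ and every edge meets $Z_1$, which gives both bounds.

Let $0\le\tau\le t$ and take $\theta=D-\tau>0$. In eqn (3) we have $\rho_v=\tau+1$ on $Z_1$ and $\rho_v\ge\tau+1$ on $Z_2$.

(1) *The case of $|X|\le\tau$.* Then $\Phi(X)=\emptyset$.

(2) *The case of $|X|>\tau$.* Choose $\tau+1$ errors and a group whose label covers them. At least $g-\tau-1\ge\tau+2$ members of this group err at the next step. From the following step on, the whole group errs permanently. The neighboring groups then do the same, until all of $Z_1$ is silent. Every other neuron has inputs only in $Z_1$, so the network reaches $O$, which is stable. ∎

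## 5. THE BIOLOGICAL DISCUSSION

Ma's biological interpretation makes two assumptions about thresholds. Each has a cost in synapses.

### A. The Common Threshold

Suppose that the weights remain as in Definition 2 but each neuron may have its own threshold. Join a core of $2t+3$ neurons of $Z$ to every other neuron, and use no further edges. Balbi et al. (2026) use a similar core for the majority problem. Set $\theta_v=|N_v\cap Z|-t$ on $Z$, and $\theta_v=1$ elsewhere.

A neuron of $Z$ now errs exactly when it sees more than $t$ errors. So $t$ or fewer errors vanish at once. More than $t$ errors silence at least $t+2$ core neurons, and then the whole network.

For fixed $t$, this SMNN has $O(n)$ synapses. Thus the large cost in Theorem 3 is due to the common threshold. Neurons of large fan-in, in contrast, are required by Theorem 1 whatever the thresholds are.

### B. The Adjustable Capacity

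In Ma's model a change in the general level of excitation shifts the common threshold, and so changes the capacity without new learning. If this property is required, Theorem 5 is optimal up to a constant factor for every $t$, provided $d$ is proportional to $n$.

**THEOREM 6.** *A Hebbian matrix that is tunable up to $t$ has at least $d^{2-1/(t+1)}$ synapses.*

*Proof.* Let $\delta=\min_{v\in Z}|N_v\cap Z|$, and let $\theta_\tau$ be an integer threshold giving capacity $\tau$. Stability of $U$ gives $\theta_0\le\delta$.

By eqn (3), $\Phi(X)$ is nondecreasing in both $X$ and $\theta$. Raising the threshold therefore cannot enlarge the basin of $U$. Hence $\theta_0>\theta_1>\dots>\theta_t$, and $\theta_t\le\delta-t$.

At threshold $\theta_t$ we have $\rho_v\ge t+1+|N_v\cap Z|-\delta$. By eqn (1), each $(t+1)$-subset of $Z$ makes some neuron err. That neuron must have exactly $\delta$ inputs in $Z$, and they must include the whole subset. Thus

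$$\binom d{t+1}\le d\binom\delta{t+1}\le d\left(\frac\delta d\right)^{t+1}\binom d{t+1}.$$

So $\delta\ge d^{1-1/(t+1)}$, and there are at least $d\delta$ synapses. ∎

## 6. CONCLUSION

For fixed $t\ge4$, a basin that is exactly a Hamming ball of radius $t$ requires fan-in of order $n^{1-1/(t-2)}$, and Boolean neurons attain this order. Within the Hebbian model, Ma's network can be thinned by a factor of order $d^{1/(t+1)}$. When $t$ is proportional to $d$, it can be thinned by only a constant factor.

Two gaps remain, even when $d$ is proportional to $n$. The construction of Theorem 2 does not use threshold neurons, and for those we have only placed the fan-in exponent between $1-1/(t-2)$ and $1-1/(t+1)$. Also, for $t=n^\alpha$ with $0<\alpha<1$, we have proved a quadratic lower bound on synapses only for tunable Hebbian networks.
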